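\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[a4paper,margin=2.8cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\sd}{\mathbin\triangle}
\newcommand{\res}{\mathbin\upharpoonright}
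\newcommand{\cc}{\mathfrak c}
\newcommand{\addN}{\operatorname{add}(\mathcal N)}
\newcommand{\addM}{\operatorname{add}(\mathcal M)}
\newcommand{\covM}{\operatorname{cov}(\mathcal M)}
\newcommand{\covN}{\operatorname{cov}(\mathcal N)}

\title[Non-PAC Consistent Learners for Closed Concepts]
{A Closed Concept Class of Optimal VC Dimension and Size with a Non-PAC
Consistent Learner in ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 28A05; Secondary 03E17, 03E35}
\keywords{PAC learning, VC dimension, consistent learning, closed null sets,
covering number of the meager ideal, Cicho\'n's diagram}

\begin{document}

\begin{abstract}
Without a measurability hypothesis on the concept class, finite
Vapnik--Chervonenkis (VC) dimension does not force consistent learning rules to
be probably approximately correct (PAC). Campos, Fernandes, and Rodrigues proved
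this in ZFC with a Borel class of VC dimension one and a rule that fails for a
specially chosen target and measure. We construct, in ZFC, a class of finite and
cofinite sets and a consistent rule that has true risk one with outer probability
one for every target, every nonatomic measure, and every sample size. The class
has VC dimension two, which is optimal: in dimension one no counterexample
consists of sets that are both $F_\sigma$ and $G_\delta$, and such a failure for
all nonatomic measures is possible if and only if the Continuum Hypothesis holds.
We then prove that the least size of a counterexample with closed concepts is
exactly $\covM$, the covering number of the meager ideal. The same cardinal
appears when one asks for just one PAC rule. Every Borel class of finite VC
dimension has one if $\covM=\cc$, whereas if $\covM<\covN$, some class of closed
and open sets of VC dimension two has none, proper or improper. This determines
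which cardinals of Cicho\'n's diagram guarantee learnability when they equal the
continuum.
\end{abstract}

\maketitle

\section{Introduction}

By the fundamental theorem of statistical learning, every consistent learning rule
for a well-behaved concept class of finite Vapnik--Chervonenkis (VC) dimension is
PAC \cite{BEHW}. Well-behavedness is a measurability condition on the class as a
whole. Assuming the Continuum Hypothesis (CH), Blumer, Ehrenfeucht, Haussler, and
Warmuth \cite[p.~953]{BEHW} adapted an example of Durst and Dudley
\cite{DurstDudley} to show that some such condition is required. Pestov
\cite{Pestov} asked for an example that needs no extra axiom, and Campos,
Fernandes, and Rodrigues \cite[Theorem~1.1]{CFR} recently gave one.

Say that a rule \emph{fails totally} at a target $C$ and a measure $\mu$ if, for
every sample size, its true risk is one on a set of samples of outer probability
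one. The class in \cite{CFR} is a chain of Borel sets, so it has VC dimension one,
and its rule fails totally at one target and at a measure built from the chain.
Two features of the CH example are lost: there the rule outputs countable sets,
and it fails for all nonatomic measures at once. Our first result recovers both
features in ZFC, with finite sets in place of countable ones, and extends the
failure to all targets.

\begin{theorem}\label{thm:main}
In ZFC there are a class $\cC$ of finite and cofinite subsets of $[0,1]$ with
$\VC(\cC)=2$ and a consistent learning rule for $\cC$ that fails totally at every
target $C\in\cC$ and every nonatomic Borel probability measure.
\end{theorem}

The dimension has gone up by one. The next theorem shows that this cannot be
avoided, whether one wants simple concepts or all measures.

\begin{theorem}\label{thm:one}
\leavevmode
\begin{enumerate}
\item Let $\cC$ be a class of VC dimension at most one on a Polish space, each of
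whose concepts is both $F_\sigma$ and $G_\delta$. Then every consistent rule for
$\cC$ is PAC. In fact, its true risk on $n$ points exceeds $\varepsilon$ with
outer probability at most $(2/\varepsilon)e^{-\varepsilon n/2}$.
\item CH holds if and only if some Borel class of VC dimension one on $[0,1]$ has
a consistent rule and a target $C$ such that the rule fails totally at $C$ and
every nonatomic Borel probability measure.
\end{enumerate}
\end{theorem}

The null sets in \cite{CFR} may be chosen to be $G_\delta$, and taking complements
then gives an $F_\sigma$ example. So part (i) locates the exact Borel level at
which that theorem becomes true.

The class in \cite{CFR} has cardinality $\addN$, the additivity of the null ideal.
For closed concepts the right cardinal is $\covM$, the least number of meager sets
that cover $[0,1]$.

\begin{theorem}\label{thm:size}
The least cardinality of a class of closed subsets of $[0,1]$ that has finite VC
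dimension and a non-PAC consistent rule is $\covM$. It is attained by a class of
VC dimension two with a consistent rule that fails totally at the target $[0,1]$
and Lebesgue measure.
\end{theorem}

As is pointed out in \cite[Section~4]{CFR}, a bad consistent rule does not exclude
a good one. Pestov \cite{Pestov} proved that under Martin's Axiom every Borel
class of finite VC dimension has a PAC rule. The two halves of the proof of
Theorem~\ref{thm:size} allow us to weaken his hypothesis and to prove a partial
converse. Write $\covN$ for the least number of Lebesgue null sets that cover
$[0,1]$, and $\cc$ for the cardinality of the continuum.

\begin{theorem}\label{thm:learn}
\leavevmode
\begin{enumerate}
\item If $\covM=\cc$, then every Borel class of finite VC dimension on a Polish
space has a consistent PAC rule whose true risk is measurable.
\item If $\covM<\covN$, then there is a class of VC dimension two on $[0,1]$, each
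of whose concepts is closed or open, that has no PAC rule, not even an improper
one.
\end{enumerate}
\end{theorem}

The equality $\covM=\cc$ is Martin's Axiom restricted to countable partial orders.
It holds in the Cohen model, where $\addN<\cc$ and the full axiom fails; see
\cite{Blass}. It is the best hypothesis of its kind.

\begin{corollary}\label{cor:cichon}
Let \textup{(L)} be the statement that every Borel class of finite VC dimension on
$[0,1]$ is PAC learnable.
\begin{enumerate}
\item If $\covN=\cc$, then \textup{(L)} is equivalent to $\covM=\cc$.
\item Assume that ZFC is consistent, and let $\mathfrak x$ be one of the ten
cardinals of Cicho\'n's diagram. Then ZFC together with $\mathfrak x=\cc$ proves
\textup{(L)} if and only if $\mathfrak x$ is $\addN$, $\addM$, or $\covM$.
\end{enumerate}
\end{corollary}

Several ingredients come from outside learning theory. Theorem~\ref{thm:main}
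adapts a construction of Fremlin and Mendoza \cite[Example~3A]{FM} from vector
integration. Theorem~\ref{thm:one}(i) uses Kuratowski's theorem on monotone
sequences of sets that are both $F_\sigma$ and $G_\delta$. Behind
Theorems~\ref{thm:size} and~\ref{thm:learn} is the theorem of Miller \cite{Miller}
and of Bartoszy\'nski and Shelah \cite[Theorem~3.1]{BS} that $\covM$ is the least
number of closed null sets with a nonnull union. That theorem gives no control of
the VC dimension. Our main technical step, Lemma~\ref{lem:compact}, makes the
closed sets pairwise disjoint and equips them with measures that imitate Lebesgue
measure on samples of every size.

\section{Preliminaries}

We keep the conventions of \cite{CFR}. Throughout, $X$ is a Polish space,
$I=[0,1]$, and $\lambda$ is Lebesgue measure on $I$. A \emph{measure} is a Borel
probability measure, and \emph{measurable} refers to its completion. We write
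$\mu^{\otimes n}$ for the $n$th power of $\mu$, and a star denotes outer measure.

A \emph{concept class} is a nonempty family $\cC$ of subsets of $X$. It is
\emph{Borel} if all its members are. It \emph{shatters} a finite set $S$ if each
subset of $S$ equals $H\cap S$ for some $H\in\cC$, and $\VC(\cC)$ is the supremum
of the sizes of the shattered sets \cite{VC}. For $C\in\cC$ and
$s=(x_1,\dots,x_n)\in X^n$, put $S_C(s)=((x_i,\one_C(x_i)))_{i\leq n}$.

A \emph{learning rule} for $\cC$ is a sequence $L$ of maps
$L_n:(X\times\{0,1\})^n\to\cC$, $n\geq1$. If the values may be arbitrary Borel
sets, we speak of an \emph{improper} rule. The rule is \emph{consistent} if no
point of $s$ ever lies in $L_n(S_C(s))\sd C$.

\begin{definition}
Let $L$ be a possibly improper rule for a Borel class $\cC$. For a target
$C\in\cC$ and a measure $\mu$, its \emph{true risk} and \emph{bad-sample events}
are
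\[
 r_{C,\mu,n}(s)=\mu\bigl(L_n(S_C(s))\sd C\bigr),\qquad
 B_{C,\mu,n}(\varepsilon)=\{s\in X^n:r_{C,\mu,n}(s)>\varepsilon\}.
\]
The rule is \emph{PAC} if, for each $\varepsilon>0$,
\[
 \lim_{n\to\infty}\ \sup_{C,\mu}\
 (\mu^{\otimes n})^*\bigl(B_{C,\mu,n}(\varepsilon)\bigr)=0.
\]
The class is \emph{PAC learnable} if it has a PAC rule with values in $\cC$.
\end{definition}

We need the fundamental theorem only for countable classes, which are always
well-behaved.

\begin{theorem}[{\cite[Lemma~A1.1 and Theorem~A2.2]{BEHW}}]\label{thm:behw}
For $d<\infty$ and $\varepsilon,\delta\in(0,1)$ there is a number
$N(d,\varepsilon,\delta)$ with the following property. If $\cC$ is a countable
Borel class with $\VC(\cC)\leq d$, $C\in\cC$, $\mu$ is a measure, and
$n\geq N(d,\varepsilon,\delta)$, then
\[
 \mu^{\otimes n}\Bigl(\bigcup\bigl\{(X\setminus(H\sd C))^n:
   H\in\cC,\ \mu(H\sd C)>\varepsilon\bigr\}\Bigr)\leq\delta.
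\]
\end{theorem}

Both $\covM$ and $\covN$ lie between $\aleph_1$ and $\cc$. The first will enter
through Bartoszy\'nski's characterization.

\begin{theorem}[{\cite{Bar}; see also \cite[Theorem~1.2]{BS}}]\label{thm:bar}
The cardinal $\covM$ is the least size of a family $E\subseteq\omega^\omega$ such
that for every $g\in\omega^\omega$ some $f\in E$ satisfies $f(i)\neq g(i)$ for all
but finitely many $i$.
\end{theorem}

Closing $E$ under finite modifications, we may replace ``all but finitely many''
by ``all''. We also use standard facts from \cite{Kechris}: measures on Polish
spaces are inner regular for compact sets and satisfy Lusin's theorem; an
uncountable Borel set contains a Cantor set, so it has size $\cc$ and carries a
nonatomic measure; and every nonatomic measure on a standard Borel space is Borel
isomorphic to $\lambda$.

\section{Proof of Theorem~\ref{thm:main}}

All our ZFC counterexamples replace the chain of \cite{CFR} by disjoint sets. Call
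$(\cF,\cG)$ a \emph{disjoint pair} if each of $\cF$ and $\cG$ is a family of
pairwise disjoint nonempty Borel subsets of $I$, and
$\bigcup\cF\cap\bigcup\cG=\varnothing$. For such a pair, let
\[
 \cC(\cF,\cG)=\{\varnothing,I\}\cup\cF\cup\{I\setminus G:G\in\cG\}.
\]
A family $\cF$ is \emph{$\mu$-thick} if its members are $\mu$-null and
\[
 (\mu^{\otimes n})^*\Bigl(\bigcup_{F\in\cF}F^n\Bigr)=1
 \qquad\text{for all }n\geq1.
\]

\begin{lemma}\label{lem:pair}
Let $(\cF,\cG)$ be a disjoint pair with $|\cF|\geq2$. Then $\cC(\cF,\cG)$ has VC
dimension two. Moreover, it has a consistent rule $L$ such that, for every
measure~$\mu$:
\begin{enumerate}
\item if $\cF$ is $\mu$-thick, then $L$ fails totally at $\mu$ and each of the
targets $I$ and $I\setminus G$, $G\in\cG$;
\item if $\cG$ is $\mu$-thick, then $L$ fails totally at $\mu$ and each of the
targets $\varnothing$ and $F$, $F\in\cF$.
\end{enumerate}
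\end{lemma}

\begin{proof}
Two points taken from different members of $\cF$ are shattered. Put
$Y=\bigcup\cF$. A concept that contains a point outside $Y$ includes $Y$, so a
shattered set lies inside $Y$ or inside $I\setminus Y$. The traces of the concepts
on $Y$, other than $Y$ itself, are pairwise disjoint. A three-point set has two
different overlapping two-point subsets, so no three points of $Y$ are shattered.
The same reasoning applies on $I\setminus Y$ to the complements of the concepts.
Hence the dimension is two.

Fix a well-ordering of the class, and define $L_n(\sigma)$ as follows. If all
labels of $\sigma$ are $1$ and all its points lie in one $F\in\cF$, return $F$. If
all labels are $0$ and all points lie in one $G\in\cG$, return $I\setminus G$.
Otherwise return the first concept that agrees with $\sigma$, or $\varnothing$ if
there is none. This rule is consistent.

Let $\cF$ be $\mu$-thick and let $C$ be a target as in (i). Then $C\supseteq Y$,
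so $\mu(C)=1$. For $F\in\cF$ and $s\in F^n$, all labels of $S_C(s)$ are $1$. The
rule returns the null set $F$, and its risk is one. This proves (i). In (ii), the
target misses $\bigcup\cG$ and is therefore null, while on $s\in G^n$ the rule
returns the conull set $I\setminus G$.
\end{proof}

For one family and Lebesgue measure, the next lemma is contained in
\cite[Example~3A]{FM}. The same recursion can treat all nonatomic measures
together.

\begin{lemma}\label{lem:finite}
There is a disjoint pair $(\cF,\cG)$ of infinite families of finite sets such that
$\cF$ and $\cG$ are $\mu$-thick for every nonatomic measure $\mu$ on $I$.
\end{lemma}

\begin{proof}
Call a Borel set $B\subseteq I^n$ \emph{large} if $\mu^{\otimes n}(B)>0$ for some
nonatomic $\mu$. We first check that a large set meets $(I\setminus S)^n$ whenever
$|S|<\cc$. For $n=1$, the set $B$ is uncountable and Borel, so it has size $\cc$.
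For $n>1$, Fubini's theorem shows that the set of $x$ whose section $B_x$ has
positive $\mu^{\otimes(n-1)}$-measure is large. Pick such an $x\notin S$ and apply
the induction hypothesis to $B_x$.

List the large sets of all dimensions as $\langle B_\alpha:\alpha<\cc\rangle$. At
stage $\alpha$, fewer than $\cc$ points have been used. Choose
$s_\alpha\in B_\alpha$ with unused coordinates, and then $t_\alpha\in B_\alpha$
whose coordinates are unused and do not occur in $s_\alpha$. Let $F_\alpha$ and
$G_\alpha$ be the sets of coordinates of $s_\alpha$ and $t_\alpha$, and put
$\cF=\{F_\alpha:\alpha<\cc\}$ and $\cG=\{G_\alpha:\alpha<\cc\}$. If $\mu$ is
nonatomic, then finite sets are null, and every Borel set of positive
$\mu^{\otimes n}$-measure meets both $\bigcup_\alpha F_\alpha^n$ and
$\bigcup_\alpha G_\alpha^n$. So both families are $\mu$-thick.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
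Apply Lemma~\ref{lem:pair} to the pair from Lemma~\ref{lem:finite}. Every concept
is finite or cofinite, and parts (i) and (ii) together cover all targets.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

Classes of VC dimension one are known to be tree-like; see, for instance,
\cite{BenDavid}. We use the following form of this fact.

\begin{lemma}\label{lem:chain}
Suppose that $\VC(\cC)\leq1$ and $C\in\cC$, and let $\cD=\{H\sd C:H\in\cC\}$. For
each $D_0\in\cD$, the family $\{D\cap D_0:D\in\cD\}$ is a chain under inclusion.
\end{lemma}

\begin{proof}
Otherwise there are $D,D'\in\cD$ and $x,y\in D_0$ with $x\in D\setminus D'$ and
$y\in D'\setminus D$. Then the members $\varnothing,D,D',D_0$ of $\cD$ shatter
$\{x,y\}$. But $\cD$ and $\cC$ shatter the same sets.
\end{proof}

The next lemma is due to Kuratowski \cite[\S24]{Kuratowski}. Its proof is short,
so we give it.

\begin{lemma}\label{lem:kur}
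A nonempty chain of subsets of $X$ that are both $F_\sigma$ and $G_\delta$ has a
nonempty countable subchain with the same intersection.
\end{lemma}

\begin{proof}
Suppose not. Starting from any member $D_0$, choose for $0<\alpha<\omega_1$ a
member $D_\alpha$ and a point
$x_\alpha\in\bigl(\bigcap_{\beta<\alpha}D_\beta\bigr)\setminus D_\alpha$. The sets
$D_\alpha$ decrease, so $x_\beta\in D_\alpha$ exactly when $\beta>\alpha$. As $X$
is second countable, the closures of the sets $\{x_\beta:\beta>\alpha\}$ are equal
to a fixed set $P\neq\varnothing$ for all $\alpha$ from some $\alpha_0$ on. For
the same reason, there is $\alpha>\alpha_0$ such that
$\{x_\beta:\alpha_0<\beta\leq\alpha\}$ is dense in $P$. Now $P\cap D_\alpha$ and
$P\setminus D_\alpha$ are disjoint dense $G_\delta$ subsets of $P$, against the
Baire category theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
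Fix a consistent rule $L$, a target $C$, a measure $\mu$, and
$\varepsilon\in(0,1)$. Let $\cD$ be as in Lemma~\ref{lem:chain}. The sets that are
both $F_\sigma$ and $G_\delta$ form an algebra, and this algebra includes $\cD$.

Suppose that $D_1,\dots,D_k\in\cD$ have measure greater than $\varepsilon$ and
that $\mu(D_i\cap D_j)<\varepsilon/2$ for $i\neq j$. For fixed $j$ the sets
$D_i\cap D_j$, $i\neq j$, form a finite chain, so their union has measure less
than $\varepsilon/2$. The pairwise disjoint sets
$D_j\setminus\bigcup_{i\neq j}D_i$ therefore have measure greater than
$\varepsilon/2$, and $k<2/\varepsilon$. Take such a list with $k\geq0$ as large as
possible, and set
\[
 E_j=\bigcap\{D\cap D_j:D\in\cD,\ \mu(D\cap D_j)\geq\varepsilon/2\}.
\]
By Lemmas~\ref{lem:chain} and~\ref{lem:kur}, $E_j$ is the intersection of a
decreasing sequence of Borel sets of measure at least $\varepsilon/2$. Thus it is
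Borel and $\mu(E_j)\geq\varepsilon/2$. By the maximality of $k$, every $D\in\cD$
with $\mu(D)>\varepsilon$ includes some $E_j$.

If $s\in B_{C,\mu,n}(\varepsilon)$, then $L_n(S_C(s))\sd C$ is such a set $D$, and
it contains no point of $s$. Hence
\[
 (\mu^{\otimes n})^*\bigl(B_{C,\mu,n}(\varepsilon)\bigr)
 \leq\sum_{j=1}^k(1-\mu(E_j))^n
 \leq\frac2\varepsilon\,e^{-\varepsilon n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Under CH, the example of \cite[p.~953]{BEHW} has the stated property. Well-order
$I$ in type $\omega_1$, take all initial segments (including $I$) as concepts, and
return the shortest one that contains the positively labeled points. The output is
always countable, so for the target $I$ the risk is one under every nonatomic
measure.

Conversely, let a class, a rule $L$, and a target $C$ be as in the statement, and
let $\cD$ be as in Lemma~\ref{lem:chain}. For nonatomic $\mu$, put
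\[
 \cD_\mu=\{D\in\cD:\mu(D)=1\},\qquad
 Y_\mu=\bigcup_{D\in\cD_\mu}(I\setminus D).
\]
If $r_{C,\mu,1}(x)=1$, then $L_1(S_C(x))\sd C$ belongs to $\cD_\mu$ and omits $x$.
So $\mu^*(Y_\mu)=1$, and in particular $\cD_\mu\neq\varnothing$.

We claim that every $D\in\cD_\mu$ is cocountable. If not, choose a nonatomic $\nu$
with $\nu(D)=0$, let $\rho=(\mu+\nu)/2$, and fix $D_1\in\cD_\rho$. For each
$D'\in\cD_\rho$ we have $\nu(D'\cap D_1)=1$ and $\nu(D\cap D_1)=0$, so
Lemma~\ref{lem:chain} gives $D\cap D_1\subseteq D'$. Thus $Y_\rho$ misses the
Borel set $D\cap D_1$, whose $\rho$-measure is $1/2$. This contradicts
$\rho^*(Y_\rho)=1$.

Fix a cocountable $D_0\in\cD$. As $D$ ranges over the cocountable members of
$\cD$, the sets $I\setminus(D\cap D_0)$ form a chain of countable sets. Its union
$Y$ has size at most $\aleph_1$. Indeed, if $Y$ is uncountable, choose $\aleph_1$
members with uncountable union; no member includes all of them, so every member is
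included in one of them. By the claim, $Y\supseteq Y_\mu$ for every nonatomic
$\mu$, so $Y$ meets every Cantor subset of $I$. Since $I$ has $\cc$ pairwise
disjoint Cantor subsets, $\cc\leq|Y|\leq\aleph_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}

The lower bound rests on the following form of Miller's result on unions of closed
null sets; compare \cite[Theorem~1.1(3)]{BS}.

\begin{lemma}\label{lem:union}
Let $\mu$ be a measure on $X$, and let $\cA$ be a family of fewer than $\covM$
sets of type $F_\sigma$. Then $\bigcup\cA\setminus\bigcup\cA_0$ is $\mu$-null for
some countable $\cA_0\subseteq\cA$. In particular, $\bigcup\cA$ is measurable.
\end{lemma}

\begin{proof}
Choose a countable $\cA_0\subseteq\cA$ whose union $W$ has the largest possible
measure. Then $\mu(A\setminus W)=0$ for all $A\in\cA$. By inner regularity, it
suffices to show that $Q\cap\bigcup\cA$ is null for each compact
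$Q\subseteq X\setminus W$. This set is the union of a family $\cK$ of fewer than
$\covM$ compact null sets.

Fix $\eta>0$ and a countable base of $X$. For each $j\in\omega$, let
$\langle U_{j,i}:i\in\omega\rangle$ list the finite unions of basic open sets that
have measure less than $\eta2^{-j}$. By outer regularity and compactness, each
$K\in\cK$ has a function $f_K\in\omega^\omega$ with $K\subseteq U_{j,f_K(j)}$ for
all $j$. Theorem~\ref{thm:bar} gives a $g$ that agrees somewhere with each $f_K$.
Then $\bigcup\cK\subseteq\bigcup_jU_{j,g(j)}$, a set of measure at most $2\eta$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\cC$ be a Borel class with $\VC(\cC)\leq d$, let $C\in\cC$, let $\mu$ be a
measure, and let $n\geq N(d,\varepsilon,\delta)$. Let $\cE$ be a family of fewer
than $\covM$ sets of type $F_\sigma$. Suppose that each $E\in\cE$ is disjoint from
$H_E\sd C$ for some $H_E\in\cC$ with $\mu(H_E\sd C)>\varepsilon$. Then
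$\mu^{\otimes n}\bigl(\bigcup_{E\in\cE}E^n\bigr)\leq\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:union}, applied in $X^n$, we may assume that $\cE$ is countable.
Now use Theorem~\ref{thm:behw} for the class $\{C\}\cup\{H_E:E\in\cE\}$.
\end{proof}

We turn to the construction. The closed sets $K_A$ below, and the diagonalization
over finite blocks, follow the proof of \cite[Theorem~3.1]{BS}. We add an estimate
for product measures, and then use Lemma~\ref{lem:union} to make the sets
disjoint.

\begin{lemma}\label{lem:compact}
There are pairwise disjoint compact $\lambda$-null sets $F_{\alpha,n}\subseteq I$
and measures $\nu_{\alpha,n}$ with $\nu_{\alpha,n}(F_{\alpha,n})=1$, indexed by
$\alpha<\covM$ and $n\geq1$, with the following property. For every sequence of
Borel functions $\varphi_n:I^n\to[0,1]$ there is $\alpha<\covM$ such that
\begin{equation}\label{eq:imitate}
 \int\varphi_n\,d\nu_{\alpha,n}^{\otimes n}
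 \geq\int\varphi_n\,d\lambda^{\otimes n}-\frac3n
 \qquad\text{for all }n\geq1.
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\covM$ and $\Omega=\{0,1\}^\omega$. For $A\subseteq\omega$, let
\[
 K_A=\{x\in\Omega:x(i)=0\text{ for all }i\in A\},
\]
and let $\theta_A$ be the measure on $K_A$ under which the coordinates outside $A$
are independent fair bits. Write $\theta=\theta_\varnothing$.

\begin{claim}\label{cl:bessel}
Let $A\subseteq\omega$ be finite, let $\psi:\Omega^n\to[0,1]$ be Borel, and let
$\eta>0$. At most $2^n/\eta^2$ numbers $i\notin A$ satisfy
\begin{equation}\label{eq:drop}
 \int\psi\,d\theta_{A\cup\{i\}}^{\otimes n}
 <\int\psi\,d\theta_A^{\otimes n}-\eta.
\end{equation}
\end{claim}

\begin{proof}[Proof of the claim]
For $i\notin A$, write the density of $\theta_{A\cup\{i\}}^{\otimes n}$ with
respect to $\theta_A^{\otimes n}$ as $1+h_i$. This density is $2^n$ where
$x_1(i)=\dots=x_n(i)=0$, and $0$ elsewhere. Under $\theta_A^{\otimes n}$, the
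functions $h_i$ are independent, with mean $0$ and variance $2^n-1$. Bessel's
inequality gives
\[
 \sum_{i\notin A}\Bigl(\int\psi h_i\,d\theta_A^{\otimes n}\Bigr)^2\leq2^n,
\]
and each $i$ satisfying \eqref{eq:drop} contributes more than $\eta^2$.
\end{proof}

Let $U$ be the countable set of triples $u=(n,\tau,A)$, where $n\geq1$, $\tau$ is
a finite binary string, and $A\subseteq\omega$ is finite. For such $u$, put
$\eta_u=2^{-|\tau|-1}/n$. Fix pairwise disjoint sets $J_u\subseteq\omega$ with
$|J_u|=2^n/\eta_u^2$, and an injection
\[
 e:\{(u,p):u\in U,\ p\in\omega^{J_u}\}\longrightarrow\omega.
\]
By Theorem~\ref{thm:bar}, there are $f_\alpha\in\omega^\omega$, $\alpha<\kappa$,
such that each $g\in\omega^\omega$ differs everywhere from some $f_\alpha$. Fix
also distinct $z_\alpha\in\Omega$, $\alpha<\kappa$.

Given $\alpha$ and $n$, start from $A^0_{\alpha,n}=\varnothing$ and define
\[
 A^{j+1}_{\alpha,n}=A^j_{\alpha,n}\cup\{e(u,f_\alpha\res J_u)\},
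 \qquad\text{where }u=(n,z_\alpha\res j,A^j_{\alpha,n}).
\]
Let $A_{\alpha,n}=\bigcup_jA^j_{\alpha,n}$. The number added at step $j$
determines $n$, $j$, and $z_\alpha\res j$. Hence each step adds a new number, the
sets $A_{\alpha,n}$ are infinite, and any two of them with different indices have
finite intersection.

\begin{claim}\label{cl:usc}
For every sequence of upper semicontinuous functions $\psi_n:\Omega^n\to[0,1]$
there is $\alpha<\kappa$ such that
\[
 \int\psi_n\,d\theta_{A_{\alpha,n}}^{\otimes n}
 \geq\int\psi_n\,d\theta^{\otimes n}-\frac1n\qquad\text{for all }n\geq1.
\]
\end{claim}

\begin{proof}[Proof of the claim]
For $u=(n,\tau,A)$, call $p\in\omega^{J_u}$ \emph{bad} if $i=e(u,p)$ lies outside
$A$ and satisfies \eqref{eq:drop} with $\psi=\psi_n$ and $\eta=\eta_u$. By
Claim~\ref{cl:bessel}, there are at most $|J_u|$ bad functions $p$, so we can
assign to them distinct points $l_p\in J_u$. As the sets $J_u$ are disjoint, one
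function $g\in\omega^\omega$ satisfies $g(l_p)=p(l_p)$ for all $u$ and all bad
$p\in\omega^{J_u}$. Choose $\alpha$ such that $f_\alpha$ differs from $g$
everywhere. Then no restriction $f_\alpha\res J_u$ is bad, and so, for all $n$
and~$j$,
\[
 \int\psi_n\,d\theta_{A^j_{\alpha,n}}^{\otimes n}
 \geq\int\psi_n\,d\theta^{\otimes n}-\sum_{l<j}\frac{2^{-l-1}}n
 \geq\int\psi_n\,d\theta^{\otimes n}-\frac1n.
\]
On each clopen set, the measure on the left agrees with
$\theta_{A_{\alpha,n}}^{\otimes n}$ for all large $j$. It therefore converges
weakly to $\theta_{A_{\alpha,n}}^{\otimes n}$. Since $\psi_n$ is upper
semicontinuous, the portmanteau theorem gives the claim.
\end{proof}

Well-order the pairs $a=(\alpha,n)$ in type $\kappa$. If $b\neq a$, then
$A_b\setminus A_a$ is infinite. So $\theta_{A_a}(K_{A_b})=0$, and $\theta_{A_a}$
is nonatomic. The pair $a$ has fewer than $\kappa$ predecessors $b$, and by
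Lemma~\ref{lem:union} the union of the corresponding sets $K_{A_b}$ is
$\theta_{A_a}$-null. Choose a compact set $K'_a\subseteq K_{A_a}$ that misses this
union, contains no eventually constant sequence, and satisfies
$\theta_{A_a}(K'_a)>1-n^{-2}$. The sets $K'_a$ are pairwise disjoint and
$\theta$-null. Let $\theta'_a$ be $\theta_{A_a}$ conditioned on $K'_a$. For every
Borel $\psi:\Omega^n\to[0,1]$,
\begin{equation}\label{eq:cond}
 \int\psi\,d(\theta'_a)^{\otimes n}
 \geq\int_{(K'_a)^n}\psi\,d\theta_{A_a}^{\otimes n}
 \geq\int\psi\,d\theta_{A_a}^{\otimes n}-\frac1n.
\end{equation}

The map $\pi(x)=\sum_ix(i)2^{-i-1}$ is continuous and carries $\theta$ to
$\lambda$. Put $F_a=\pi(K'_a)$, and let $\nu_a$ be the image of $\theta'_a$ under
$\pi$. As $K'_a$ contains no eventually constant sequence, $\pi^{-1}(F_a)=K'_a$.
So the compact sets $F_a$ are pairwise disjoint and $\lambda$-null.

Finally, let Borel functions $\varphi_n$ be given, and put
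$\tilde\varphi_n(x_1,\dots,x_n)=\varphi_n(\pi(x_1),\dots,\pi(x_n))$. By Lusin's
theorem, there is a compact $Q_n\subseteq\Omega^n$ with
$\theta^{\otimes n}(Q_n)\geq1-1/n$ such that $\tilde\varphi_n\res Q_n$ is
continuous. The function $\psi_n=\tilde\varphi_n\one_{Q_n}$ is upper
semicontinuous, $\psi_n\leq\tilde\varphi_n$, and
\[
 \int\psi_n\,d\theta^{\otimes n}\geq\int\varphi_n\,d\lambda^{\otimes n}-\frac1n.
\]
Combining this with Claim~\ref{cl:usc} and \eqref{eq:cond} yields
\eqref{eq:imitate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\cC$ consist of fewer than $\covM$ closed sets, with $\VC(\cC)=d<\infty$. For
$H,C\in\cC$, the set $E_H=I\setminus(H\sd C)$ is the union of a closed set and an
open set, so it is $F_\sigma$. For any consistent rule,
\[
 B_{C,\mu,n}(\varepsilon)\subseteq
 \bigcup\{E_H^n:H\in\cC,\ \mu(H\sd C)>\varepsilon\}.
\]
By Lemma~\ref{lem:small}, this union has measure at most $\delta$ once
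$n\geq N(d,\varepsilon,\delta)$. So the rule is PAC.

For the upper bound, let $\cF$ be the family of all the sets $F_{\alpha,n}$ from
Lemma~\ref{lem:compact}. Let $B\subseteq I^m$ be Borel with
$\lambda^{\otimes m}(B)>0$. Take $\varphi_n$ to be the indicator of
$B\times I^{n-m}$ for $n\geq m$, and zero for $n<m$. By \eqref{eq:imitate},
$\nu_{\alpha,n}^{\otimes m}(B)>0$ for some $\alpha$ and all large $n$, so $B$
meets $F_{\alpha,n}^m$. Thus $\cF$ is $\lambda$-thick. The class
$\cC(\cF,\varnothing)$ consists of $\covM$ closed sets, and Lemma~\ref{lem:pair}
gives the remaining assertions.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

Pestov's rule \cite{Pestov} returns the first consistent concept in a
well-ordering of the class. We instead well-order $F_\sigma$ approximations to the
concepts and to their complements, so that Lemma~\ref{lem:union} applies.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(i)]
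Let $\cC$ be a Borel class on $X$ with $\VC(\cC)=d<\infty$. Consider the pairs
$(U,V)$ of $F_\sigma$ sets such that $U\subseteq H\subseteq X\setminus V$ for some
$H\in\cC$. List them as $\langle(U_\alpha,V_\alpha):\alpha<\cc\rangle$, allowing
repetitions, and choose a witness $H_\alpha$ for each. Given a labeled sample
$\sigma$, let $L_n(\sigma)=H_\alpha$ for the least $\alpha$ such that $U_\alpha$
contains all points labeled $1$ and $V_\alpha$ contains all points labeled $0$. If
there is no such $\alpha$, return $H_0$. Finite sets are $F_\sigma$, so a suitable
$\alpha$ exists whenever $\sigma$ is labeled by a concept. Hence $L$ is
consistent.

Fix $C\in\cC$ and a measure $\mu$. By inner regularity there is $\gamma<\cc$ with
$U_\gamma\subseteq C\subseteq X\setminus V_\gamma$ and
$\mu(U_\gamma\cup V_\gamma)=1$. For $\beta\leq\gamma$, put
\[
 E_\beta=(U_\beta\cap U_\gamma)\cup(V_\beta\cap V_\gamma).
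\]
This is an $F_\sigma$ subset of the conull set $E_\gamma$, and it is disjoint from
$H_\beta\sd C$. For $s\in E_\gamma^n$, we have $L_n(S_C(s))=H_\beta$, where
$\beta\leq\gamma$ is least with $s\in E_\beta^n$. Therefore
\[
 B_{C,\mu,n}(\varepsilon)\cap E_\gamma^n\subseteq
 \bigcup\{E_\beta^n:\beta\leq\gamma,\ \mu(H_\beta\sd C)>\varepsilon\}.
\]
Since $|\gamma+1|<\cc=\covM$, Lemma~\ref{lem:small} bounds the measure of this
union by $\delta$ for $n\geq N(d,\varepsilon,\delta)$. So $L$ is PAC.

For measurability, let $W_\xi=\bigcup_{\beta<\xi}E_\beta^n$ for
$\xi\leq\gamma+1$. By Lemma~\ref{lem:union}, these sets are measurable, and
$\mu^{\otimes n}(W_\xi)=\sup_{\beta<\xi}\mu^{\otimes n}(W_\beta)$ at limit
ordinals $\xi$. Transfinite induction gives
\[
 \sum_{\beta\leq\gamma}\mu^{\otimes n}(W_{\beta+1}\setminus W_\beta)
 =\mu^{\otimes n}(W_{\gamma+1})=1.
\]
Thus countably many of the sets $W_{\beta+1}\setminus W_\beta$ cover almost all of
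$X^n$, and $r_{C,\mu,n}$ is constant on each of them.
\end{proof}

For part (ii), we need disjoint finite sets that can escape $\covM$ null sets at a
time. The recursion of Lemma~\ref{lem:finite} is not available, because there may
be more than $\cc$ requirements. We use algebraic independence instead.

\begin{lemma}\label{lem:algebra}
Let $\aleph_1\leq\kappa<\covN$, and let $\cF$ be a family of at most $\kappa$
Lebesgue null subsets of $I$. There is a family $\cG$ of pairwise disjoint
nonempty finite subsets of $I\setminus\bigcup\cF$ with the following property. Let
$(m_k)_{k\geq1}$ be positive integers, and give $T=\prod_kI^{m_k}$ the product of
the Lebesgue measures. Then outside any $\kappa$ given null subsets of $T$ there
is a point $(t_k)_{k\geq1}$ such that the set of coordinates of each $t_k$ belongs
to $\cG$.
\end{lemma}

\begin{proof}
Split a transcendence basis of $\mathbb R$ over $\mathbb Q$ into infinite sets
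$P_\xi$, $\xi<\omega_1$. Let $R_\xi$ be the field of reals that are algebraic over
$\mathbb Q(\bigcup_{\zeta<\xi}P_\zeta)$. Every countable set of reals lies in some
$R_\xi$. So, with $J=[0,1)$,
\[
 J^\omega=\bigcup_{\xi<\omega_1}(J\cap R_\xi)^\omega.
\]
As $\kappa\cdot\aleph_1=\kappa<\covN$, there is a $\xi$ such that
$(J\cap R_\xi)^\omega$ is not covered by $\kappa$ null subsets of $J^\omega$. Put
$R=R_\xi$. Choose pairwise distinct elements $a_{m,i}$ and $b_{m,i}$ of $P_\xi$,
for $1\leq i\leq m<\omega$. They are algebraically independent over $R$.

Define $\Phi_m:J^m\to J^m$ by $\Phi_m(x)=y$, where
\begin{align*}
 y_1&=\Bigl(x_1+a_{m,1}+\sum_{j=2}^mx_ja_{m,j}\Bigr)\bmod1,\\
 y_i&=(x_i+b_{m,i}y_1)\bmod1\qquad(2\leq i\leq m).
\end{align*}
This map changes the coordinates one at a time, rotating each by an amount that
depends only on the others. By Fubini's theorem it preserves Lebesgue measure.

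Let $x\in(J\cap R)^m$. Reduction modulo $1$ subtracts an integer, so each $y_i$ is
a polynomial in the chosen elements of $P_\xi$ with coefficients in $R$. By
algebraic independence, the number $y_i$ determines this polynomial. The
polynomial for $y_1$ has degree one. Its term $a_{m,1}$ reveals $m$, its other
linear coefficients reveal $x_2,\dots,x_m$, and its constant term modulo $1$ is
$x_1$. For $i\geq2$, the polynomial for $y_i$ has degree two and involves just one
of the $b$'s, namely $b_{m,i}$, whose coefficient is $y_1$. So any single
coordinate of $\Phi_m(x)$ determines $m$ and $x$. It follows that the coordinate
sets of the points $\Phi_m(x)$, for $m\geq1$ and $x\in(J\cap R)^m$, are pairwise
disjoint. Let $\cG$ consist of those that miss $\bigcup\cF$.

Now let $(m_k)$ and $\kappa$ null subsets of $T$ be given. For each $F\in\cF$, add
to them the null set of points of $T$ that have some coordinate in $F$. Cutting a
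sequence into consecutive blocks of lengths $m_1,m_2,\dots$ and applying
$\Phi_{m_k}$ to the $k$th block defines a measure-preserving Borel map
$\Phi:J^\omega\to T$. Some $x\in(J\cap R)^\omega$ avoids the preimages of all our
null sets, and $\Phi(x)$ is the required point.
\end{proof}

The remaining argument plays two kinds of targets against each other, in the
spirit of Freiling's symmetry arguments \cite{Freiling}.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(ii)]
Let $\kappa=\covM<\covN$. Take $F_{\alpha,n}$ and $\nu_{\alpha,n}$ from
Lemma~\ref{lem:compact}, let $\cF$ be the family of these sets, and take $\cG$
from Lemma~\ref{lem:algebra}. Each concept of $\cC=\cC(\cF,\cG)$ is closed or open
in $I$, and $\VC(\cC)=2$ by Lemma~\ref{lem:pair}. Suppose that $L$ is a possibly
improper PAC rule for $\cC$. Choose $n_1<n_2<\cdots$ such that
\begin{equation}\label{eq:pac}
 (\mu^{\otimes n_k})^*\bigl(B_{C,\mu,n_k}(1/5)\bigr)\leq2^{-k}
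 \qquad\text{for all }C\in\cC\text{ and all }\mu.
\end{equation}

Let $Z=I\times\{0,1\}$. For measures $\rho,\rho'$ on $I$, let $[\rho,\rho']$ be
the measure on $Z$ obtained by choosing a fair label, and then a point from $\rho$
if the label is $1$ and from $\rho'$ if it is $0$. Suppose that $C\in\cC$,
$\rho(C)=1$, and $\rho'(C)=0$. Then $[\rho,\rho']$ is the law of a $C$-labeled
point drawn from $\mu=(\rho+\rho')/2$. The map $S_C$ sends Borel sets to Borel
sets. So \eqref{eq:pac} provides a Borel subset of $Z^{n_k}$, of
$[\rho,\rho']^{\otimes n_k}$-measure at least $1-2^{-k}$, on which
$\mu(L_{n_k}(\sigma)\sd C)\leq1/5$. If one of $\rho,\rho'$ is $\lambda$, then
$\lambda(L_{n_k}(\sigma)\sd C)\leq2/5$ on this set.

Apply this first to the null target $F_{\alpha,n_k}$. We obtain Borel sets
$A_{\alpha,k}\subseteq Z^{n_k}$ with
\begin{equation}\label{eq:A}
 [\nu_{\alpha,n_k},\lambda]^{\otimes n_k}(A_{\alpha,k})\geq1-2^{-k},
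 \qquad
 \lambda(L_{n_k}(\sigma))\leq\tfrac25\ \text{ for }\sigma\in A_{\alpha,k}.
\end{equation}
Put $m_k=2^kn_k^2$. For $t\in I^{m_k}$, let $u_t$ be the average of the point
masses at the coordinates of $t$, and set
\[
 q_{\alpha,k}(t)=
 [\nu_{\alpha,n_k},u_t]^{\otimes n_k}(Z^{n_k}\setminus A_{\alpha,k}).
\]
A sample from $[\nu_{\alpha,n_k},u_t]^{\otimes n_k}$ can be generated as follows.
Draw independent uniform indices $i_1,\dots,i_{n_k}\in\{1,\dots,m_k\}$ and
independent fair labels. In position $l$, use a fresh point from
$\nu_{\alpha,n_k}$ if the label is $1$, and the $i_l$th coordinate of $t$ if it is
$0$. By Fubini's theorem, $q_{\alpha,k}$ is Borel. Now let $t$ be random as well,
with law $\lambda^{\otimes m_k}$. Two indices coincide with probability at most
$n_k^2/m_k=2^{-k}$. Given that they are all distinct, the sample has law
$[\nu_{\alpha,n_k},\lambda]^{\otimes n_k}$. Hence \eqref{eq:A} gives
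\[
 \int q_{\alpha,k}\,d\lambda^{\otimes m_k}\leq2^{-k}+2^{-k}.
\]
For each $\alpha$, the series $\sum_kq_{\alpha,k}(t_k)$ therefore converges for
almost every $(t_k)\in\prod_kI^{m_k}$. By Lemma~\ref{lem:algebra}, we can fix
$(t_k)$ such that the coordinate set $G_k$ of each $t_k$ belongs to $\cG$ and
\begin{equation}\label{eq:zero}
 \lim_{k\to\infty}q_{\alpha,k}(t_k)=0\qquad\text{for every }\alpha<\kappa.
\end{equation}

Next, the conull targets $I\setminus G_k$ give Borel sets $A'_k\subseteq Z^{n_k}$
with
\begin{equation}\label{eq:Aprime}
 [\lambda,u_{t_k}]^{\otimes n_k}(A'_k)\geq1-2^{-k},
 \qquad
 \lambda(L_{n_k}(\sigma))\geq\tfrac35\ \text{ for }\sigma\in A'_k.
\end{equation}
By \eqref{eq:A}, $A'_k$ is disjoint from every $A_{\alpha,k}$. Writing $\delta_x$
for the point mass at $x$, define
\[
 \varphi_{n_k}(x_1,\dots,x_{n_k})=
 \Bigl(\bigotimes_{l=1}^{n_k}[\delta_{x_l},u_{t_k}]\Bigr)(A'_k),
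\]
and let $\varphi_n=0$ for all other $n$. Each $\varphi_{n_k}$ is a finite convex
combination of Borel indicators, and
$\int\varphi_{n_k}\,d\rho^{\otimes n_k}=[\rho,u_{t_k}]^{\otimes n_k}(A'_k)$ for
every measure $\rho$. By \eqref{eq:imitate} and \eqref{eq:Aprime}, there is a
single $\alpha<\kappa$ such that, for all $k$,
\[
 q_{\alpha,k}(t_k)\geq[\nu_{\alpha,n_k},u_{t_k}]^{\otimes n_k}(A'_k)
 \geq1-2^{-k}-\frac3{n_k}.
\]
The right-hand side tends to one, contrary to \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cichon}]
Part (i) is immediate from Theorem~\ref{thm:learn}. Since
$\addN\leq\addM\leq\covM$, Theorem~\ref{thm:learn}(i) also gives the ``if''
direction of (ii). For the converse, recall that every assignment of $\aleph_1$
and $\aleph_2$ to Cicho\'n's diagram is consistent with $\cc=\aleph_2$, provided
that it respects the inequalities of the diagram and the identities
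\[
 \addM=\min\{\mathfrak b,\covM\},\qquad
 \operatorname{cof}(\mathcal M)
 =\max\{\mathfrak d,\operatorname{non}(\mathcal M)\};
\]
see \cite{BJS} and \cite[Sections~7.5 and~7.6]{BJ}. In particular, it is
consistent that $\addN=\addM=\covM=\aleph_1$ while the other seven cardinals,
including $\covN$, equal $\cc=\aleph_2$. In that situation (L) fails by
Theorem~\ref{thm:learn}(ii).
\end{proof}

\section{Conclusion}

In VC dimension one, regularity of the individual concepts can stand in for
well-behavedness: it is enough that they be both $F_\sigma$ and $G_\delta$, and the
example of \cite{CFR} shows that neither condition suffices alone. From dimension
two on, even finite and cofinite concepts allow a consistent rule to fail at every
target and every nonatomic measure. For closed concepts, the least dimension of a
counterexample is two and its least size is $\covM$, and one class attains both.
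All of these are theorems of ZFC.

For the existence of some PAC rule, Theorem~\ref{thm:learn} settles the cases
$\covM=\cc$ and $\covM<\covN$. We have not determined when (L) holds in the
remaining case $\covN\leq\covM<\cc$.

\end{document}
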